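# A Short Proof of Quantum Fisher Efficiency for Convergent Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Patel et al. state that online natural gradient descent in the Bogoliubov-Kubo-Mori (BKM) metric, with learning rate $1/j$, asymptotically attains the generalized quantum Cramér-Rao bound. We give a short proof by writing the estimator as a running average of observables on separate copies of the target. Its BKM error covariance then has a closed form, and only one scalar inequality remains. We assume a smooth full-rank model that contains the target, a non-singular information matrix, and gradient observables that equal the negative logarithmic derivatives at the target. Either direction of the relative entropy may be the loss. For the averaged recursion on which the original proof operates, the original convergence hypothesis suffices. For sampled iterates, a one-qubit example shows that convergence in expectation does not suffice. There we prove that, almost surely, a run is efficient exactly when it converges to the target, its covariance being computed with the past iterates held fixed.

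# Chapter 1. Introduction

An online learning rule discards each sample after one use, so one might expect it to waste information. Amari [1] argued that natural gradient descent with learning rate $1/j$ asymptotically wastes none. His argument is partly informal [6, 7]. Rigorous classical results come from stochastic approximation [3, 11, 13], where one typically establishes a rate of convergence and then linearizes the recursion.

Patel et al. [8, Theorem 3.2.1] carried Amari's argument over to quantum Hamiltonian-based models (QHBMs) [12]; see also [10]. Their theorem says that if the BKM information matrix is non-singular and the iterates $\Omega_j$ converge to the target in expectation, then quantum-probabilistic natural gradient descent (QPNGD) is quantum Fisher efficient. Their proof derives an approximate recursion for the covariance matrix and solves it asymptotically. Along the way it assumes error rates that are not derived from the hypotheses (their Eqs. (3.20), (3.23) and (3.26)).

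In this work, we compute the covariance exactly, so that neither a matrix recursion nor an assumed rate is needed. The symbol $\Omega_j$ has two meanings in [8], and one argument handles both.

**Contribution 1** In the definition of efficiency and in the proof in [8], $\Omega_j$ is the expectation of a tuple of observables and obeys an averaged recursion (their Eq. (3.11)). For this meaning we prove the theorem under its original hypotheses. The observables are a corrected version of those in [8], as explained in Section 3.1.

**Contribution 2** In the update rule of [8] (their Eq. (3.9)), $\Omega_j$ is a random iterate driven by sampled eigenstates. For this meaning the theorem is false as written (Chapter 4). We prove its conclusion on almost every run that converges to the target, and show that this condition is necessary.

As in [8], efficiency is a leading-order statement. We do not claim the $O(j^{-2})$ remainder stated in [10].

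The ingredients have precedents. Multiplying the recursion by $j$ and telescoping appears in Sharia [11, Lemma 3.1], the closest classical argument. Averages of one-step corrections taken at past estimates are used by Luedtke and van der Laan [5]. Our one-step observable comes from the equality case of Petz's Cramér-Rao inequality [9], and our scalar induction is of the kind introduced by Chung [2]. What we add is the passage to observables on separate copies, where orthogonality yields the BKM covariance at once.

# Chapter 2. Background

## 2.1 Quantum Hamiltonian-Based Models

A QHBM with parameters $\Omega=(\theta,\phi)\in\mathbb R^d$ is the finite-dimensional density operator
$$\hat\rho_\Omega=\sum_x p_\theta(x)\,\hat U_\phi|x\rangle\langle x|\hat U_\phi^\dagger,\qquad p_\theta(x)\propto e^{-E_\theta(x)}. \tag{2.1}$$
We use only that $\hat\rho_\Omega$ has full rank and is twice continuously differentiable in $\Omega$. The target is $\hat\rho_*=\hat\rho_{\Omega^*}$, with spectral decomposition $\sum_xp_x|e_x\rangle\langle e_x|$. The loss $\mathcal L(\Omega)$ is either the reverse relative entropy $D(\hat\rho_*\|\hat\rho_\Omega)$ or the forward one $D(\hat\rho_\Omega\|\hat\rho_*)$, where $D(\hat\rho\|\hat\sigma)=\operatorname{tr}[\hat\rho(\log\hat\rho-\log\hat\sigma)]$.

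## 2.2 Generalized Covariance

The BKM inner product of two observables is
$$\langle\hat A,\hat B\rangle_{\hat\rho}=\int_0^1\operatorname{tr}[\hat\rho^s\hat A\hat\rho^{1-s}\hat B]\,ds. \tag{2.2}$$
We need three standard facts, all checked in Appendix A.1. First, the logarithmic derivatives are centered, and their Gram matrix is the information matrix:
$$\operatorname{tr}[\hat\rho_\Omega\,\partial_k\log\hat\rho_\Omega]=0,\qquad \mathcal I(\Omega)_{kl}:=\operatorname{tr}[\partial_k\hat\rho_\Omega\,\partial_l\log\hat\rho_\Omega]=\langle\partial_k\log\hat\rho_\Omega,\partial_l\log\hat\rho_\Omega\rangle_{\hat\rho_\Omega}. \tag{2.3}$$
Second, writing $\hat A^{(i)}$ for $\hat A$ acting on the $i$-th of $j$ copies,
$$\langle\hat A^{(i)},\hat B^{(i')}\rangle_{\hat\rho^{\otimes j}}=\begin{cases}\langle\hat A,\hat B\rangle_{\hat\rho}&i=i',\\ \operatorname{tr}[\hat\rho\hat A]\operatorname{tr}[\hat\rho\hat B]&i\ne i',\end{cases}\qquad \langle\hat A,\mathbb 1\rangle_{\hat\rho}=\operatorname{tr}[\hat\rho\hat A]. \tag{2.4}$$
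Third,
$$\textstyle\sum_xp_x\langle e_x|\hat A|e_x\rangle^2\le\langle\hat A,\hat A\rangle_{\hat\rho_*}, \tag{2.5}$$
with equality exactly when $\hat A$ is diagonal in the basis $\{e_x\}$.

Let $\hat A=(\hat A^1,\dots,\hat A^d)$ be observables on $j$ copies. As in [8, Eq. (3.18)], the error covariance $\operatorname{Cov}(\hat A;\Omega^*)$ is the Gram matrix of the components of $\hat A-\Omega^*\mathbb 1$, taken in the state $\hat\rho_*^{\otimes j}$. The generalized quantum Cramér-Rao bound [9, Theorem 4.1] states that $\operatorname{Cov}(\hat A;\Omega^*)\succeq\frac1j\mathcal I^{-1}(\Omega^*)$ whenever $\hat A$ is locally unbiased at $\Omega^*$. *Quantum Fisher efficiency* means attaining this bound to leading order.

# Chapter 3. Theory

## 3.1 Online Quantum-Probabilistic Natural Gradient Descent

The gradient is estimated through a continuous family $\hat G(\Omega)$ of $d$-tuples of observables satisfying
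$$\operatorname{tr}[\hat\rho_*\hat G(\Omega)]=\nabla\mathcal L(\Omega),\qquad \hat G(\Omega^*)=-\nabla\log\hat\rho_\Omega\big|_{\Omega^*}. \tag{3.1}$$
For the reverse loss, [8] uses $\hat G=-\nabla\log\hat\rho_\Omega$, which satisfies (3.1). For the forward loss, [8] does not specify an estimator, and we allow any that satisfies (3.1). One example is $-\nabla\log\hat\rho_\Omega$ plus the identity times the difference of the forward and reverse gradients.

From a fixed initial point $\Omega_1$, online QPNGD is
$$\Omega_{j+1}=\Omega_j-\frac1j\,\mathcal I^{-1}(\Omega_j)\operatorname{tr}[\hat\sigma_j\hat G(\Omega_j)]. \tag{3.2}$$
The *averaged rule* takes $\hat\sigma_j=\hat\rho_*$. The *sampled rule* takes $\hat\sigma_j=|e_{x_j}\rangle\langle e_{x_j}|$, with the $x_j$ drawn independently from $p$.

Define the *one-step observables* and their running average by
$$\hat T(\Omega)=\Omega\,\mathbb 1-\mathcal I^{-1}(\Omega)\hat G(\Omega),\qquad \hat A_{j+1}=\frac1j\sum_{i=1}^j\hat T(\Omega_i)^{(i)}. \tag{3.3}$$
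Rule (3.2) says precisely that $j\Omega_{j+1}-(j-1)\Omega_j=\operatorname{tr}[\hat\sigma_j\hat T(\Omega_j)]$. Summing over the steps gives
$$\Omega_{j+1}=\frac1j\sum_{i=1}^j\operatorname{tr}[\hat\sigma_i\hat T(\Omega_i)]=\operatorname{tr}[(\hat\sigma_1\otimes\cdots\otimes\hat\sigma_j)\hat A_{j+1}]. \tag{3.4}$$
Thus the iterate is the expectation of $\hat A_{j+1}$ in the data seen so far. For the averaged rule, this is the requirement that [8] places on its observables. We set $V_j=\operatorname{Cov}(\hat A_j;\Omega^*)$. As in [8], the iterates enter the observables as numbers, so under the sampled rule $V_j$ depends on the run.

To compare with [8], write (3.3) recursively:
$$\hat A_{j+1}=\hat A_j-\tfrac1j\mathcal I^{-1}(\Omega_j)\hat G(\Omega_j)^{(j)}-\tfrac1j(\hat A_j-\Omega_j\mathbb 1).$$
The last term has expectation zero by (3.4). It is absent from the recursion displayed in [8, Eq. (3.17)], although its effect is introduced in their Eq. (3.23). It cannot be omitted. Without it, along a convergent run, $\hat A_j$ grows like $\log j$ if one copy is reused, and the variances accumulate if fresh copies are used. In neither case does $V_j$ tend to zero.

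## 3.2 Quantum Fisher Efficiency

The proof rests on two observations.

**Idea 1** Centered observables on different copies are orthogonal, so $V_j$ is an explicit sum plus a squared bias.

**Idea 2** Each step contributes a bias that is quadratic in the current error, and these contributions are too small to matter.

For the sampled rule only, we use the strong law for martingales [4, Theorem 2.18]. If $\xi_i$ are square-integrable martingale differences and $0<a_i\uparrow\infty$, then $\sum_{i\le j}\xi_i=o(a_j)$ almost surely on the event $\sum_ia_i^{-2}\,\mathbb E[|\xi_i|^2\mid\text{past}]<\infty$.

**Theorem 3.2.1.** *Let the model and loss be as in Section 2.1, let $\hat G$ satisfy (3.1), and let $\mathcal I(\Omega)$ be non-singular for all $\Omega$. Then*
$$jV_j\to\mathcal I^{-1}(\Omega^*) \tag{3.5}$$
*holds (a) for the averaged rule, if $\mathbb E[\Omega_j]\to\Omega^*$, and (b) for the sampled rule, on almost every run with $\Omega_j\to\Omega^*$.*

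*Proof.* In case (a) the iterates are deterministic, so in both cases we are considering a run with $\Omega_j\to\Omega^*$. Translate the parameters so that $\Omega^*=0$.

*A single step.* Let $\mu(\Omega)=\operatorname{tr}[\hat\rho_*\hat T(\Omega)]$, and let $C(\Omega)$ be the Gram matrix of $\hat T(\Omega)-\mu(\Omega)\mathbb 1$ in the state $\hat\rho_*$. Both are continuous. By (2.3), the reverse and forward gradients are
$$\operatorname{tr}[(\hat\rho_\Omega-\hat\rho_*)\nabla\log\hat\rho_\Omega]\qquad\text{and}\qquad\operatorname{tr}[(\log\hat\rho_\Omega-\log\hat\rho_*)\nabla\hat\rho_\Omega].$$
Expanding each difference to first order about $\Omega$ gives $\nabla\mathcal L(\Omega)=\mathcal I(\Omega)\Omega+O(|\Omega|^2)$. Moreover, $\hat T(0)=\mathcal I^{-1}\nabla\log\hat\rho_\Omega|_{0}$ has Gram matrix $\mathcal I^{-1}\mathcal I\,\mathcal I^{-1}$. Hence there is a constant $c$ such that
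$$|\mu(\Omega)|\le c|\Omega|^2\ \text{ near }0,\qquad C(0)=\mathcal I^{-1}(0). \tag{3.6}$$

*The exact covariance.* Put $B_j=\sum_{i\le j}\mu(\Omega_i)$. Then
$$j\hat A_{j+1}=B_j\mathbb 1+\sum_{i\le j}\big(\hat T(\Omega_i)-\mu(\Omega_i)\mathbb 1\big)^{(i)}.$$
These $j+1$ terms are mutually orthogonal by (2.4), so
$$jV_{j+1}=\frac1j\sum_{i\le j}C(\Omega_i)+\frac{B_jB_j^{\mathsf T}}{j}. \tag{3.7}$$
The average tends to $C(0)=\mathcal I^{-1}(0)$. It therefore suffices to show that $B_j=O(j^{1/3})$.

*The bias.* By (3.4),
$$j\Omega_{j+1}=B_j+M_j,\qquad M_j=\sum_{i\le j}\xi_i,\qquad \xi_i=\operatorname{tr}[\hat\sigma_i\hat T(\Omega_i)]-\mu(\Omega_i). \tag{3.8}$$
In case (a), $M_j=0$. In case (b), the $\xi_i$ are martingale differences, each taking finitely many values. By (2.5), $\mathbb E[|\xi_i|^2\mid\text{past}]\le\operatorname{tr}C(\Omega_i)$, which is bounded along the run. The strong law then gives $M_j=o(j^{2/3})$.

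Also $B_j=o(j)$, because $\mu(\Omega_i)\to0$. So for all $j$ from some $J$ onward, (3.6) and (3.8) give
$$|B_{j+1}|\le|B_j|+\frac{2c}{j^2}\big(|B_j|^2+|M_j|^2\big)\le\Big(1+\frac1{8j}\Big)|B_j|+j^{-2/3}.$$
Choose $K\ge8$ with $|B_J|\le KJ^{1/3}$. If $j\ge J$ and $|B_j|\le Kj^{1/3}$, then
$$|B_{j+1}|\le Kj^{1/3}\Big(1+\frac1{4j}\Big)\le K(j+1)^{1/3},$$
since $(1+u/4)^3\le1+u$ on $[0,1]$. By induction, $B_j=O(j^{1/3})$. □

The Cramér-Rao bound is the appropriate benchmark here, because the observables are asymptotically locally unbiased. Their bias is $B_j/j=o(j^{-1/2})$. By (2.3), the derivative $\partial_k\operatorname{tr}[\hat\rho_\Omega^{\otimes j}\hat A^l_{j+1}]$ at $\Omega^*$ tends to $\operatorname{tr}[\partial_k\hat\rho_{\Omega^*}\hat T^l(\Omega^*)]=\delta_{kl}$. By continuity, we also have $jV_j-\mathcal I^{-1}(\Omega_j)\to0$, which is the form of the conclusion reached in [8].

## 3.3 Sampled Iterates

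The proof of the theorem is complete. We now draw two further consequences from (3.7) and (3.8), keeping the same assumptions and the convention $\Omega^*=0$. The first shows that the hypothesis in (b) cannot be weakened.

**Proposition 3.3.1.** *Under the sampled rule, almost every run on which $jV_j$ is bounded satisfies $\Omega_j\to\Omega^*$.*

*Proof.* Both terms in (3.7) are positive semidefinite, so $B_j=O(j^{1/2})$ and $\sum_{i\le j}\operatorname{tr}C(\Omega_i)=O(j)$. Summing over dyadic blocks gives $\sum_ii^{-2}\operatorname{tr}C(\Omega_i)<\infty$. Hence $M_j=o(j)$ by the strong law, and (3.8) gives $\Omega_j\to0$. □

The second describes the spread of the iterates across runs. Let $s_x=\langle e_x|\nabla\log\hat\rho_\Omega|e_x\rangle$, evaluated at $\Omega^*$, and let $F=\sum_xp_xs_xs_x^{\mathsf T}$.

**Proposition 3.3.2.** *Under the sampled rule, if $\Omega_j\to\Omega^*$ almost surely, then $\sqrt j(\Omega_j-\Omega^*)$ converges in distribution to $\mathcal N(0,\mathcal I^{-1}F\mathcal I^{-1})$, where $\mathcal I=\mathcal I(\Omega^*)$.*

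*Proof.* We use the martingale central limit theorem [4, Corollary 3.1], applied to each linear functional. It gives $M_j/\sqrt j\Rightarrow\mathcal N(0,\Sigma)$ provided that, in probability and for each $\varepsilon>0$,
$$\frac1j\sum_{i\le j}\mathbb E[\xi_i\xi_i^{\mathsf T}\mid\text{past}]\to\Sigma,\qquad\frac1j\sum_{i\le j}\mathbb E\big[|\xi_i|^2\,1_{|\xi_i|>\varepsilon\sqrt j}\mid\text{past}\big]\to0.$$
The conditional covariance of $\xi_i$ is a continuous function of $\Omega_i$, equal to $\mathcal I^{-1}F\mathcal I^{-1}$ at $0$. This gives the first condition. Next, $|\xi_i|$ is bounded by a continuous function of $\Omega_i$, so the second sum is eventually zero on almost every run. Finally, $\sqrt j\,\Omega_{j+1}-M_j/\sqrt j=B_j/\sqrt j\to0$ almost surely. □

By (2.5), $F\preceq\mathcal I$, with equality exactly when the logarithmic derivatives at $\Omega^*$ are diagonal in the sampled basis. For classical models the limit is therefore $\mathcal N(0,\mathcal I^{-1})$, which is classical Fisher efficiency. In general, $\mathcal I-F$ is the off-diagonal contribution, which $V_j$ counts but eigenstate samples do not see.

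# Chapter 4. Examples

## 4.1 A One-Qubit Model

Choose a smooth $g:\mathbb R\to\mathbb R$ with $g'>0$ everywhere and
$$g(-1)=-\pi,\quad g(0)=0,\quad g(1)=\pi/2,\quad g'(1)=1,\quad g(3)=\pi.$$
Consider the QHBM with fixed eigenvalues $(3/4,1/4)$ and circuit $\hat U_\phi=e^{-ig(\phi)\hat Y/2}$. Take the reverse loss and the target $\phi^*=0$. With $\beta=\frac12\log3$,
$$\hat\rho_\phi=\tfrac12\mathbb 1+\tfrac14(\hat Z\cos g+\hat X\sin g),\qquad\partial_\phi\log\hat\rho_\phi=\beta g'(\hat X\cos g-\hat Z\sin g).$$
Thus $\mathcal I(\phi)=\beta g'(\phi)^2/2>0$, and the sampled rule is
$$\phi_{j+1}=\phi_j-\frac{2z_j\sin g(\phi_j)}{j\,g'(\phi_j)}, \tag{4.1}$$
where $z_j=1$ with probability $3/4$ and $z_j=-1$ otherwise.

## 4.2 Convergence in Expectation

Start at $\phi_1=1$. Then $\phi_2=-1$ with probability $3/4$ and $\phi_2=3$ with probability $1/4$. At both points $\sin g=0$, so the iterate never moves again. For every $j\ge2$,
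$$\mathbb E[\phi_j]=0=\phi^*,\qquad\mathbb E[\phi_j^2]=3.$$
Both hypotheses of [8, Theorem 3.2.1] hold, yet (3.7) gives $V_j\to\phi_2^2\ge1$. Changing the observables does not help. By Cauchy-Schwarz against $\mathbb 1$, any observable with expectation $\phi_j$ in the target state has error covariance at least $\phi_j^2$.

## 4.3 Ordinary Covariance

Start instead at $\phi_1=0$. Then $\phi_j=0$ for all $j$, so the ordinary variance of the iterates is zero, while (3.7) gives $V_{j+1}=\frac1j\mathcal I^{-1}(0)$ exactly. The generalized covariance in the theorem therefore cannot be replaced by the ordinary one.

# Appendix

## A.1 Bogoliubov-Kubo-Mori Inner Product

In an eigenbasis of $\hat\rho$, with eigenvalues $p_x$,
$$\langle\hat A,\hat A\rangle_{\hat\rho}=\sum_{x,y}|A_{xy}|^2\int_0^1p_x^sp_y^{1-s}\,ds.$$
All the weights are positive, and the diagonal weights are $p_x$. This proves (2.5) and its equality case.

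Differentiating $\hat\rho=e^{\log\hat\rho}$ gives Duhamel's formula,
$$\partial_k\hat\rho=\int_0^1\hat\rho^s(\partial_k\log\hat\rho)\hat\rho^{1-s}\,ds.$$
Taking the trace and using $\operatorname{tr}\partial_k\hat\rho=0$ gives the first identity in (2.3). Taking the trace against $\partial_l\log\hat\rho$ gives the second.

Finally, $(\hat\rho^{\otimes j})^s=(\hat\rho^s)^{\otimes j}$, so the integrand in (2.2) factorizes over the copies. A copy carrying no observable contributes $1$, and a copy carrying only $\hat A$ contributes $\operatorname{tr}[\hat\rho\hat A]$. This proves (2.4).
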